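\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\X}{\mathbf{X}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qw}{\mathbb{Q}_{w}}
\newcommand{\up}{{\uparrow}}
\DeclareMathOperator{\im}{im}

\title{\textbf{Distributive Information Algebras:\\
A Corrected Duality Theorem with a Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A commutative distributive information algebra is a bounded distributive
lattice with a commutative semigroup of existential quantifiers. Kohlas and
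Schmid state that these algebras are dual to Priestley spaces carrying a
semigroup of commuting separating equivalences. That statement fails for an
algebra with five elements, whose dual equivalences do not commute. It becomes
true, for all the algebras and all their homomorphisms, if the equivalences are
required to commute only on clopen up-sets and are multiplied by taking joins.
We deduce this from Priestley duality by two short compactness arguments,
without quotient spaces and without the earlier duality theory of a single
quantifier. We also determine exactly the algebras for which the original
formulation holds; they include all Boolean ones.
\end{abstract}

\tableofcontents

\section{Introduction and Overview}

An information algebra has an operation that combines pieces of information
and, for each question, an operation that extracts what a piece says about that
question \citep{kohlas03}. In the standard models, pieces of information are
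sets, combination is intersection, and extraction is saturation by an
equivalence relation. For algebras carried by a distributive lattice, it is
natural to look for these equivalences on the Priestley space of the lattice.

The main theorem of \citet[Theorem 4.21]{ks20} asserts that this gives a full
duality, that is, a dual equivalence. On one side is the category $\D$ of
commutative distributive information algebras. On the other is the category
$\Q$ of Priestley spaces with a set of separating equivalences closed under
relational product. Their argument passes through quotients of Priestley
spaces. It imports two results of \citet{cignoli91} and one of
\citet{vm84}.

Our aim is a simpler proof, but \emph{the theorem is false as printed}, so its
statement has to be repaired. Take three points $p,q,t$, with $p,q$ incomparable
and below $t$. Saturation by the partitions $\{p,t\},\{q\}$ and $\{q,t\},\{p\}$
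gives two commuting quantifiers on the five up-sets. The partitions are the
equivalences dual to these quantifiers, and they do not commute. Subsection
\ref{sec:finite} gives the details.

The repair leaves $\D$, the notion of a separating equivalence and the formulas
for the two functors unchanged. It enlarges $\Q$ to a category $\Qw$ in which
saturation operators need only commute on clopen up-sets, and in which the join
of equivalences replaces their relational product. Our main result, Theorem
\ref{thm:main}, is that $\D$ and $\Qw$ are dually equivalent. The category $\Q$
is a full subcategory of $\Qw$, and Corollary \ref{cor:Q} identifies the part of
$\D$ dual to it. The Boolean duality of Kohlas and Schmid follows with commuting
equivalences, as they formulate it (Corollary \ref{cor:bool}).

Section \ref{sec:alg} fixes the definitions. Section \ref{sec:distr} contains
the proof, which rests on Priestley duality and two lemmas. Lemma \ref{lem:one}
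applies compactness to a single block in order to recover a quantifier from its
equivalence. It replaces the quotient construction and all three imported
results. Lemma \ref{lem:two} uses a maximal point of a block to turn composition
of quantifiers into join of equivalences. After these lemmas, the conditions on
morphisms are the same equations on both sides.

Several ingredients have predecessors. The statement of Lemma \ref{lem:one} is
essentially due to \citet{cignoli91}, who extended the Boolean theory of
\citet{halmos55}; our formulation is Corollary 4.10 of \citet{ks20}. The
algebraic step in its proof is the customary use of the Frobenius law, as in
\citet[Section 5]{kamsma20}. The compactness step in Lemma \ref{lem:two} is the
one familiar from Esakia's lemma \citep{esakia74}. Maximal elements are used to
make equivalences commute in Lemma 3.5 of \citet{ks20}, which concerns atomic
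algebras. Relations dual to arbitrary join-preserving maps are studied by
\citet{clp91}. Our weakened commutation law is akin to the interpolation
property by which \citet{vgm22}, following Joyal, dualize the Beck--Chevalley
condition. In the Boolean case, the passage from commuting operators to
commuting relations goes back to \citet{jt51}. Representations of information
algebras by prime ideals, under different axioms, appear in \citet{kohlas18}. We
know of no earlier source for the counterexamples, for Lemma \ref{lem:two} or
for the corrected theorem.

We often write $fx$ for $f(x)$ and $\eps\eta$ for $\eps\circ\eta$. The axiom of
choice is assumed.

\section{Domain-free Information Algebras}\label{sec:alg}

\subsection{Structures and Homomorphisms}

The definitions in this section are those of \citet{ks20}. Let
$(\Phi;\cdot,1,0)$ be a commutative idempotent semigroup with unit $1$ and null
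element $0$. Its \emph{information order} is given by $\phi\le\psi$ iff
$\phi\cdot\psi=\psi$. An \emph{extraction operator} is a map
$\eps:\Phi\to\Phi$ satisfying
\[
\text{(N)}\ \ \eps0=0,\qquad
\text{(A)}\ \ \eps\phi\le\phi,\qquad
\text{(Q)}\ \ \eps(\eps\phi\cdot\psi)=\eps\phi\cdot\eps\psi .
\]
It fixes $1$ by (A), so it is idempotent by (Q). It is also monotone, since
$\phi\le\psi$ gives $\eps\psi=\eps(\eps\phi\cdot\psi)=\eps\phi\cdot\eps\psi$.

An \emph{information algebra}, always commutative and domain-free here, is a
pair $(\Phi;E)$ where $E$ is a set of pairwise commuting extraction operators
closed under composition. A \emph{homomorphism} $(f,g):(\Phi;E)\to(\Psi;D)$
consists of a map $f:\Phi\to\Psi$ preserving $\cdot,1,0$ and a map $g:E\to D$
preserving $\circ$, such that
\begin{equation}
f(\eps\phi)=g(\eps)(f\phi)\qquad(\phi\in\Phi,\ \eps\in E).\tag{H}
\end{equation}
The algebra is \emph{distributive} if $(\Phi,\le)$ is a distributive lattice and
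every $\eps\in E$ preserves its meet $\wedge$. The category $\D$ consists of the
distributive algebras and the homomorphisms $(f,g)$ in which $f$ also preserves
$\wedge$.

\subsection{Set Algebras}

Let $\Theta$ be an equivalence on a set $W$. The \emph{saturation}
$\sigma_\Theta U$ of $U\subseteq W$ is the union of the $\Theta$-blocks that
meet $U$, and $U$ is \emph{saturated} if $\sigma_\Theta U=U$. Checking block by
block shows that $\eps=\sigma_\Theta$ satisfies
\begin{equation}\label{eq:quant}
\begin{gathered}
\eps\emptyset=\emptyset,\qquad U\subseteq\eps U,\\
\eps(\eps U\cap V)=\eps U\cap\eps V,\qquad \eps(U\cup V)=\eps U\cup\eps V .
\end{gathered}
\end{equation}

We write $\Theta\star\Gamma$ for the relational product, which relates $p$ to
$q$ iff $p\,\Theta\,r\,\Gamma\,q$ for some $r$. We write $\Theta\vee\Gamma$ for
the least equivalence containing $\Theta$ and $\Gamma$. A set is saturated for
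$\Theta\vee\Gamma$ iff it is saturated for both $\Theta$ and $\Gamma$. Two
equivalences \emph{commute} if $\Theta\star\Gamma=\Gamma\star\Theta$. This holds
iff $\Theta\star\Gamma$ is an equivalence, and hence iff
$\Theta\star\Gamma=\Theta\vee\Gamma$.

A \emph{set algebra} is given by a $\star$-closed set of equivalences on $W$ and
a family of subsets of $W$ that contains $W$ and $\emptyset$ and is closed under
intersection and under the saturation operators. Combination is intersection,
and the extraction operators are the saturation operators restricted to the
family.

\subsection{A general representation theorem}

The following result, Theorem 2.22 of \citet{ks20}, is not affected by our
counterexamples. It is not needed for the duality. We include a condensed form
of their proof for comparison with Proposition \ref{prop:norep}.

\begin{theorem}\label{thm:rep}
Each information algebra has an isomorphic copy that is a set algebra.
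\end{theorem}

\begin{proof}
Let $W=\Phi\setminus\{0\}$ and $\up\phi=\{\psi\in W:\phi\le\psi\}$. The map
$\phi\mapsto\up\phi$ is one-to-one and takes $\cdot,1,0$ to
$\cap,W,\emptyset$. Write $\phi\equiv_\eps\psi$ for $\eps\phi=\eps\psi$. The
block of $0$ is $\{0\}$, and (Q) with monotonicity and idempotence gives
\begin{equation}\label{eq:glue}
\eps\phi\le\psi\quad\Longrightarrow\quad\phi\cdot\eps\psi\equiv_\eps\psi .
\end{equation}
Conversely, $\phi\le\chi\equiv_\eps\psi$ implies $\eps\phi\le\psi$. So the
$\equiv_\eps$-saturation of $\up\phi$ is $\up\eps\phi$. The relation
$\equiv_{\eps\eta}$ contains $\equiv_\eps$ and $\equiv_\eta$. If
$\phi\equiv_{\eps\eta}\psi$, then $\eps\eta\psi\le\phi$ and
$\eta\eps\phi\le\psi$, so \eqref{eq:glue} gives
$\phi\equiv_\eps\eps\phi\cdot\eta\psi\equiv_\eta\psi$. Hence
${\equiv_\eps}\star{\equiv_\eta}={\equiv_{\eps\eta}}$ on $W$.
\end{proof}

\section{Distributive Information Algebras}\label{sec:distr}

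\subsection{Priestley duality}

A \emph{Priestley space} is a compact ordered space $Y$ such that, whenever
$p\not\le q$, some clopen up-set contains $p$ but not $q$. Its clopen up-sets
form a bounded distributive lattice $LY$. We give it the information order, so
that $\cdot,\wedge,1,0$ are $\cap,\cup,Y,\emptyset$.

For a bounded distributive lattice $\Phi$, let $X\Phi$ be the set of its prime
ideals with respect to the information order. Order $X\Phi$ by inclusion, and
give it the topology generated by the sets $X_\phi=\{I:\phi\in I\}$ and their
complements. On morphisms, both $X$ and $L$ act by inverse image.

We use Priestley duality in the following form
(\citealp{priestley70}; \citealp[Chapter 11]{dp02}). The functors $X$ and $L$
form a dual equivalence between bounded distributive lattices with
bound-preserving homomorphisms and Priestley spaces with continuous
order-preserving maps. The natural isomorphisms are
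\[
\kappa:\Phi\to LX\Phi,\quad\phi\mapsto X_\phi,\qquad\quad
\lambda:Y\to XLY,\quad p\mapsto\{U\in LY:p\in U\}.
\]
A lattice homomorphism $f$ is one-to-one iff $Xf$ is onto.

In a Priestley space, $\up p=\{q:p\le q\}$ is the intersection of the clopen
up-sets containing $p$, so it is closed. By compactness, every chain in a
nonempty closed set $K$ has an upper bound in $K$. Thus $K$ has a maximal point
by Zorn's lemma. Also, as in any compact Hausdorff space, the saturation of a
closed set $C$ by a closed equivalence $\Theta\subseteq Y\times Y$ is closed,
being a projection of the compact set $\Theta\cap(C\times Y)$.

\subsection{Extraction operators}

Fix a Priestley space $Y$. The meet-preserving extraction operators on $LY$ are
the maps $\eps:LY\to LY$ satisfying \eqref{eq:quant}. We call them
\emph{quantifiers}. The image $\im\eps$ of a quantifier is its set of fixed
points. It contains $\emptyset$ and $Y$ and is closed under $\cap$ and $\cup$.
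Define
\[
p\ \Theta_\eps\ q\quad\text{iff}\quad
p\text{ and }q\text{ belong to the same members of }\im\eps .
\]
This equivalence is closed in $Y\times Y$, because the members of $\im\eps$ are
clopen.

\begin{definition}[Kohlas and Schmid]\label{def:sep}
An equivalence $\Theta$ on $Y$ is \emph{separating} if
\begin{enumerate}
\item[(i)] $\sigma_\Theta U\in LY$ for all $U\in LY$, and
\item[(ii)] any two points in different blocks are distinguished by a saturated
member of $LY$, that is, it contains just one of them.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:one}
The maps $\eps\mapsto\Theta_\eps$ and $\Theta\mapsto\sigma_\Theta|_{LY}$ are
mutually inverse bijections between the quantifiers on $LY$ and the separating
equivalences on $Y$.
\end{lemma}

\begin{proof}
Let $\eps$ be a quantifier and $U\in LY$. The set $\eps U$ is
$\Theta_\eps$-saturated and contains $U$, so
$\sigma_{\Theta_\eps}U\subseteq\eps U$.

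Now let $p\notin\sigma_{\Theta_\eps}U$, so that the block of $p$ misses $U$.
This block is the intersection of the closed sets $A\setminus B$ with
$A,B\in\im\eps$ and $p\in A\setminus B$. These sets form a family closed under
finite intersections. By compactness one of them misses $U$, which means
$A\cap U\subseteq B$. Then
\[
A\cap\eps U=\eps(A\cap U)\subseteq\eps B=B,
\]
and so $p\notin\eps U$. Thus $\sigma_{\Theta_\eps}|_{LY}=\eps$. This gives (i)
for $\Theta_\eps$, and (ii) holds by construction.

Conversely, let $\Theta$ be separating. By (i) and \eqref{eq:quant},
$\eps=\sigma_\Theta|_{LY}$ is a quantifier. Its image consists of the saturated
members of $LY$, so $\Theta\subseteq\Theta_\eps$. Condition (ii) is the opposite
inclusion.
\end{proof}

\begin{lemma}\label{lem:two}
Let $\eps,\eta,\delta$ be quantifiers on $LY$ with $\delta=\eps\eta=\eta\eps$.
If $m$ is a maximal point of a $\Theta_\delta$-block $K$, then
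$(p,m)\in\Theta_\eps\star\Theta_\eta$ for all $p\in K$. Consequently
\[
\Theta_\delta=\Theta_\eps\star\Theta_\eta\star\Theta_\eps
=\Theta_\eps\vee\Theta_\eta .
\]
\end{lemma}

\begin{proof}
Since $\im\delta\subseteq\im\eps\cap\im\eta$, we have
$\Theta_\eps\vee\Theta_\eta\subseteq\Theta_\delta$. So, for $p\in K$, the closed
set
\[
C=\sigma_{\Theta_\eta}\sigma_{\Theta_\eps}\{p\}
=\{q:(p,q)\in\Theta_\eps\star\Theta_\eta\}
\]
lies in $K$. Let $m\in U\in LY$. Then $m\in\delta U$, and hence
$p\in\delta U=\eps\eta U$. By Lemma \ref{lem:one}, this says that $C$ meets $U$.
These sets $U$ are closed under finite intersections, so by compactness $C$
meets their intersection $\up m$. As $K\cap\up m=\{m\}$, we get $m\in C$.

Every block $K$ is closed and nonempty, so it has a maximal point $m$. Passing
through $m$, any two points of $K$ are related by
$\Theta_\eps\star\Theta_\eta\star\Theta_\eta\star\Theta_\eps$. Therefore
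$\Theta_\delta\subseteq\Theta_\eps\star\Theta_\eta\star\Theta_\eps
\subseteq\Theta_\eps\vee\Theta_\eta$.
\end{proof}

\subsection{Weak $Q$-Priestley spaces}

\begin{definition}\label{def:weak}
A \emph{weak $Q$-Priestley space} $(Y,\T)$ is a Priestley space $Y$ with a
$\vee$-closed set $\T$ of separating equivalences such that
\begin{equation}
\sigma_\Theta\sigma_\Gamma U=\sigma_\Gamma\sigma_\Theta U
\qquad(\Theta,\Gamma\in\T,\ U\in LY).\tag{W}
\end{equation}
A \emph{morphism} $(\alpha,\omega):(Y,\T)\to(Z,\G)$ consists of a continuous
order-preserving map $\alpha:Y\to Z$ and a $\vee$-preserving map
$\omega:\G\to\T$ such that
\begin{equation}
\alpha^{-1}(\sigma_\Gamma V)=\sigma_{\omega\Gamma}(\alpha^{-1}V)
\qquad(\Gamma\in\G,\ V\in LZ).\tag{M}
\end{equation}
With componentwise composition, these form the category $\Qw$.
\end{definition}

A \emph{$Q$-Priestley space} in the sense of \citet[Definition 4.14]{ks20} is a
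Priestley space with a $\star$-closed set of separating equivalences. In such a
space the equivalences commute, $\star$ coincides with $\vee$, and (W) holds for
all subsets $U$. Their morphisms (Definition 4.18 there) are then exactly the
ones above. So their category $\Q$ is the full subcategory of $\Qw$ on the
objects whose equivalences commute.

\begin{proposition}\label{prop:obj}
For a Priestley space $Y$, the bijection of Lemma \ref{lem:one} matches the sets
$E$ such that $(LY;E)$ is in $\D$ with the sets $\T$ such that $(Y,\T)$ is in
$\Qw$. It restricts to a semigroup isomorphism $(E,\circ)\cong(\T,\vee)$.
\end{proposition}

\begin{proof}
Given $E$, Lemma \ref{lem:two} yields
$\Theta_{\eps\eta}=\Theta_\eps\vee\Theta_\eta$, and (W) is the commutativity of
$E$. Given $\T$, the set in (W) is saturated for both $\Theta$ and $\Gamma$ and
lies between $U$ and $\sigma_{\Theta\vee\Gamma}U$. It therefore equals
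$\sigma_{\Theta\vee\Gamma}U$. So the corresponding quantifiers commute and are
closed under composition.
\end{proof}

\subsection{Representation and Duality}

For $(\Phi;E)$ in $\D$ and $I,J\in X\Phi$, write $I\cong_\eps J$ iff
$I\cap\eps\Phi=J\cap\eps\Phi$. The functors of Kohlas and Schmid are given by
\begin{align*}
\X(\Phi;E)&=(X\Phi,\{{\cong_\eps}:\eps\in E\}),&
\X(f,g)&=(Xf,\ {\cong_\eps}\mapsto{\cong_{g\eps}}),\\
\LL(Y,\T)&=(LY;\{\sigma_\Theta:\Theta\in\T\}),&
\LL(\alpha,\omega)&=(L\alpha,\ \sigma_\Gamma\mapsto\sigma_{\omega\Gamma}),
\end{align*}
where saturation operators are restricted to clopen up-sets.

\begin{theorem}[Duality Theorem]\label{thm:main}
The functors $\X$ and $\LL$ form a dual equivalence between $\D$ and $\Qw$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:obj}, $\LL$ takes objects of $\Qw$ to objects of $\D$.
For an algebra $A=(\Phi;E)$ in $\D$, identify $\Phi$ with $LX\Phi$ through
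$\kappa$. Then $\cong_\eps$ is $\Theta_\eps$. The same proposition shows that
$\X A$ is in $\Qw$ and that $\LL\X A=A$.

Let $(Y,\T)$ and $(Z,\G)$ be in $\Qw$, and let $\alpha:Y\to Z$ be continuous and
order-preserving. The rule $g(\sigma_\Gamma)=\sigma_{\omega\Gamma}$ is a
bijection between the maps $\omega:\G\to\T$ and the maps $g$ between the
corresponding sets of quantifiers. By Proposition \ref{prop:obj}, $\omega$
preserves $\vee$ iff $g$ preserves $\circ$. Condition (M) for $(\alpha,\omega)$
is the same equation as (H) for $(L\alpha,g)$. So $(\alpha,\omega)$ is a
morphism iff $(L\alpha,g)$ is one.

Under our identification $LXf=f$, by naturality of $\kappa$. Hence both $\LL$
and $\X$ take morphisms to morphisms, and $\LL\X(f,g)=(f,g)$. By their formulas
they preserve identities and reverse composition.

Finally, let $\Theta\in\T$ and $\eps=\sigma_\Theta|_{LY}$. By definition,
$\lambda p\cong_\eps\lambda q$ iff $p\,\Theta_\eps\,q$, and
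$\Theta_\eps=\Theta$ by Lemma \ref{lem:one}. So identifying $Y$ with $XLY$
through $\lambda$ gives $\X\LL(Y,\T)=(Y,\T)$. It also gives
$\X\LL(\alpha,\omega)=(\alpha,\omega)$, by naturality of $\lambda$ in the first
component and by definition in the second. The two identifications are thus
natural isomorphisms $\mathrm{Id}\cong\LL\X$ and $\mathrm{Id}\cong\X\LL$.
\end{proof}

The rest of the paper compares this theorem with the original formulation. For
$\eps,\eta\in E$, let $P_{\eps,\eta}$ be the pushout, in bounded distributive
lattices, of the inclusions of $\eps\eta\Phi$ into $\eps\Phi$ and $\eta\Phi$.
The inclusions into $\Phi$ induce a homomorphism $P_{\eps,\eta}\to\Phi$.

\begin{corollary}\label{cor:Q}
For $A=(\Phi;E)$ in $\D$, the following are equivalent:
\begin{enumerate}
\item[(a)] $A$ is isomorphic to $\LL(Y,\T)$ for some $(Y,\T)$ in $\Q$;
\item[(b)] $\X A$ is in $\Q$;
\item[(c)] $P_{\eps,\eta}\to\Phi$ is one-to-one for all $\eps,\eta\in E$.
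\end{enumerate}
The functors $\X$ and $\LL$ restrict to a dual equivalence between the full
subcategory of these algebras and $\Q$.
\end{corollary}

\begin{proof}
Condition (b) is invariant under isomorphisms of algebras, and $\lambda$ carries
the equivalences of $(Y,\T)$ onto those of $\X\LL(Y,\T)$. So (a) implies (b).
The converse holds because $A\cong\LL\X A$. The last assertion now follows from
Theorem \ref{thm:main}.

By Priestley duality, $XP_{\eps,\eta}$ is the pullback of $X(\eps\Phi)$ and
$X(\eta\Phi)$ over $X(\eps\eta\Phi)$. This is the set-theoretic fibre product, a
closed subspace of the product. Since $X\Phi$ maps onto both factors, its points
are the pairs $(I\cap\eps\Phi,J\cap\eta\Phi)$ with $I\cong_{\eps\eta}J$. Such a
pair comes from a single $H\in X\Phi$ iff $I\cong_\eps H\cong_\eta J$. Hence
$X\Phi\to XP_{\eps,\eta}$ is onto iff
${\cong_{\eps\eta}}\subseteq{\cong_\eps}\star{\cong_\eta}$. By Lemma
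\ref{lem:two}, this means that $\cong_\eps$ and $\cong_\eta$ commute. So (b) and
(c) are equivalent.
\end{proof}

\subsection{Boolean Information Algebras}

An information algebra is \emph{Boolean} if $(\Phi,\le)$ is a Boolean lattice. A
\emph{$Q$-Stone space} is an object of $\Q$ with trivial order. As in Definition
\ref{def:sep}, the sets that distinguish blocks are understood to be saturated.
We recover Theorem 4.25 of \citet{ks20}.

\begin{corollary}\label{cor:bool}
Boolean information algebras are distributive. The functors $\X$ and $\LL$
restrict to a dual equivalence between the full subcategory of $\D$ that they
form and the category of $Q$-Stone spaces.
\end{corollary}

\begin{proof}
The first assertion goes back to \citet{halmos55}. View $\Phi$ as a field of
sets. For $A\in\im\eps$ we have $A\cap\eps(A^c)=\eps(A\cap A^c)=\emptyset$, so
$\eps(A^c)=A^c$. Thus $\im\eps$ is closed under complements and intersections,
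and hence under unions. Monotonicity now gives
$\eps(U\cup V)\subseteq\eps(\eps U\cup\eps V)=\eps U\cup\eps V
\subseteq\eps(U\cup V)$.

A bounded distributive lattice is Boolean iff its Priestley space has trivial
order. In that case every point is maximal in its block, so Lemma \ref{lem:two}
gives $\Theta_{\eps\eta}=\Theta_\eps\star\Theta_\eta$. The dual equivalences
therefore commute, and Theorem \ref{thm:main} restricts as claimed.
\end{proof}

\subsection{Finite Distributive Information Algebras}\label{sec:finite}

A finite Priestley space is an ordered set with the discrete topology. Every
up-set is a union of sets $\up p$, so (W) becomes the first-order condition
\[
{\le}\star\Theta\star\Gamma={\le}\star\Gamma\star\Theta .
\]
The following examples show that the factor $\le$ cannot be dropped.

For $n\ge1$, let $Y_n=\{0,\dots,n\}^2\setminus\{(n,n)\}$. Make $t=(0,0)$ the
greatest point, and leave all other points pairwise incomparable. The up-sets
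are $\emptyset$ and the sets containing $t$. Let the blocks of $\Theta$ be the
rows, on which the first coordinate is constant, and let the blocks of $\Gamma$
be the columns.

Both equivalences are separating. Indeed, the saturation of a set containing $t$
contains $t$. Given distinct rows $i$ and $j$, say with $j\ne0$, the union of
rows $0$ and $i$ is a saturated up-set missing row $j$. The same holds for
columns.

Let $\eps$ and $\eta$ be the quantifiers corresponding to $\Theta$ and $\Gamma$.
Row $0$ meets every column and column $0$ meets every row. So $\eps\eta$ and
$\eta\eps$ both send every nonempty up-set to $Y_n$; they are saturation by the
all-relation. Hence
\[
A_n=(LY_n;\{\eps,\eta,\eps\eta\})
\]
is in $\D$. The lattice of $A_1$ has five elements.

\begin{proposition}\label{prop:counter}
For every $n\ge1$, the space $\X A_n$ is not in $\Q$, and $A_n$ is not
isomorphic to $\LL(Y,\T)$ for any $(Y,\T)$ in $\Q$.
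\end{proposition}

\begin{proof}
By Lemma \ref{lem:one}, $\lambda$ identifies $\Theta$ with $\cong_\eps$ and
$\Gamma$ with $\cong_\eta$. We have $(n,0)\,\Gamma\,t\,\Theta\,(0,n)$. A point
$r$ with $(n,0)\,\Theta\,r\,\Gamma\,(0,n)$ would be the missing point $(n,n)$.
So $\Theta$ and $\Gamma$ do not commute. Now apply Corollary \ref{cor:Q}.
\end{proof}

Thus Theorems 4.13 and 4.21 of \citet{ks20} fail as printed. The gap is in their
Lemma 4.11, where the identity
$\sigma_{\cong_\eps}\sigma_{\cong_\eta}=\sigma_{\cong_{\eps\eta}}$ is verified
on clopen up-sets only. The subsequent passage to relational products needs it
on singletons.

Their Theorem 4.19 represents every distributive algebra as a set algebra in
which meet is union. Commuting equivalences cannot achieve this in general, on
any base set.

\begin{proposition}\label{prop:norep}
The algebra $A_2$ is not isomorphic to any set algebra in which $\wedge$ is set
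union.
\end{proposition}

\begin{proof}
Suppose $h$ is such an isomorphism. Let $W$ be the base set, and let
$\Theta',\Gamma'$ be commuting equivalences on $W$ with
$h\eps=\sigma_{\Theta'}h$ and $h\eta=\sigma_{\Gamma'}h$. For $w\in W$, the set
$\{U:w\in hU\}$ is a prime ideal of $LY_2$, so it equals $\lambda(\pi w)$ for a
unique $\pi w\in Y_2$. Thus $hU=\pi^{-1}U$.

The map $\pi$ is onto, because $h$ distinguishes the up-sets $\up p$ and
$\up p\setminus\{p\}$. The sets $h(\eps U)$ are $\Theta'$-saturated and
$\Theta_\eps=\Theta$, so $\pi$ maps each $\Theta'$-block into a row. Likewise it
maps each $\Gamma'$-block into a column.

Choose $w$ with $\pi w=(1,1)$. Since $(1,1)\in\eps\{t,(1,2)\}$, there is $u$
with $u\,\Theta'\,w$ and $\pi u\in\{t,(1,2)\}$. As $\pi u$ lies in row $1$, it
is $(1,2)$. By symmetry there is $v$ with $w\,\Gamma'\,v$ and $\pi v=(2,1)$.
Commutation gives $z$ with $u\,\Gamma'\,z\,\Theta'\,v$. Then $\pi z$ lies in
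column $2$ and in row $2$, which is impossible.
\end{proof}

\section{Summary}

On the clopen up-sets of a Priestley space, a quantifier is saturation by a
unique separating equivalence. Composition of commuting quantifiers corresponds
to the join of their equivalences. With Priestley duality, these two facts give
a dual equivalence between all commutative distributive information algebras and
weak $Q$-Priestley spaces.

The join of two such equivalences is always a relational product of three
factors. Two factors suffice for all pairs, as the original formulation
requires, exactly for the algebras of Corollary \ref{cor:Q}. These include all
Boolean information algebras, but not the five-element algebra $A_1$.

\end{document}
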